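\documentclass[10pt]{amsart}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\numberwithin{equation}{section}

\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\R{\mathcal{R}}
\def\G{\mathcal{G}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title[The Least Output Variance of the Critical GI/G/1 Queue]{On Busy Periods and the Least Output Variance of the Critical GI/G/1 Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how far the BRAVO effect (Balancing Reduces Asymptotic Variance of Outputs) can be strengthened by the choice of a work-conserving service discipline. Consider a critical GI/G/1 queue with finite second moments and non-deterministic arrivals. Under first come first served, the variance of the number of departures by time $t$ is at least linear in $t$. We show that a preemptive discipline that sees service times can make it sublinear, but that the tail of the busy period forces a lower bound of order $t^{3/4}(\log t)^{5/4}$ on every discipline. The bound is attained, together with its explicit constant, if inter-arrival times have a finite moment of order $5/2$. The order $5/2$ cannot be lowered.

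We also treat non-preemptive disciplines. If service times are bounded away from zero, the least variance is linear, and we find the optimal constant. If their distribution function is of order $y^\beta$ at zero and fifth moments are finite, we find the exact sublinear order. For M/M/1 it is $t^{5/6}(\log t)^{4/3}$.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the output of the critically loaded GI/G/1 queue. We ask how regular this output can be made when the server may choose whom to serve, but may not idle while there is work. The answer is governed by the busy period.

Let $\{U_i\}$ and $\{V_i\}$ be independent i.i.d.\ sequences of strictly positive inter-arrival and service times. Put $T_n=U_1+\dots+U_n$ and $T_0=0$. The system is empty before time $0$, and customer $i$ arrives at $T_{i-1}$ with service time $V_i$. We write $A(t)$ and $D(t)$ for the numbers of arrivals and departures in $[0,t]$, $Q(t)=A(t)-D(t)$ for the queue length and $W(t)$ for the workload. All these processes are right-continuous. Throughout we assume
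\begin{equation}\label{critical}
\E U_1=\E V_1=1,\qquad c_a^2:=\Var U_1<\infty,\qquad c_s^2:=\Var V_1<\infty,\qquad c_a^2+c_s^2>0.
\end{equation}
Any other common mean reduces to this one by a change of the time unit.

The BRAVO effect was found for finite buffers by Nazarathy and Weiss \cite{NW}. For the critical GI/G/1 queue under first come first served (FCFS), it is the statement
\begin{equation}\label{bravo}
\Var D(t)\sim\Big(1-\frac2\pi\Big)(c_a^2+c_s^2)\,t .
\end{equation}
Al Hanbali, Mandjes, Nazarathy and Whitt \cite{AMNW} derived \eqref{bravo} from the diffusion limit of \cite{IW}, assuming fourth moments and a condition on the busy period. Nazarathy and Palmowski \cite{NP} showed that the busy period has a tail of order $x^{-1/2}$ under \eqref{critical}, and they obtained \eqref{bravo} with $2+\epsilon$ moments. The transition near critical load is described in \cite{WY,GW}, many servers are treated in \cite{DLN}, and higher cumulants in \cite{Bru}. These works do not optimise over the order of service. Variance has been minimised by scheduling for other quantities, such as waiting times \cite{King} and service capacity \cite{NFW}, but we know of no such result for the departure count.

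Busy periods do not depend on the order of service, whereas $D(t)$ does. By a \emph{discipline} we mean a rule that divides the whole unit capacity of the server among the customers present, whenever there are any. A customer leaves as soon as its service is complete. A discipline is \emph{non-preemptive} if it serves one customer at a time, each to completion. Our lower bounds allow randomisation and knowledge of the future. The disciplines that attain them use only the clock, the past, and the service times of the customers present.

We show that under \eqref{critical} some discipline has $\Var D(t)=o(t)$, so the constant in \eqref{bravo} can be reduced to zero. The main result identifies the true limit of this improvement. If $\E U_1^{5/2}<\infty$, $c_a>0$ and service times are unbounded, the best achievable behaviour is
\begin{equation}\label{headline}
\Var D(t)\sim\frac{16}{15\pi}\Big(\frac{c_a^2}{2}\Big)^{5/4}\,t^{3/4}(\log t)^{5/4}.
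\end{equation}
For bounded service times only the constant can change. If $\Prob(U_1>u)$ is asymptotic to a multiple of $u^{-\alpha}$ with $2<\alpha<5/2$, the best order is instead $t^{(7-\alpha)/(2\alpha+1)}$, again with an exact constant.

The reason for \eqref{headline} is as follows. A discipline with small variance keeps $D(t)$ close to a deterministic level $t-x$. Departures cannot overtake arrivals, and this forces $x$ to be at least of order $\sqrt{t\log t}$. On the other hand, when a busy period ends, every customer has left and the count overshoots by about $x$. Since the busy period tail has index $1/2$, this happens in the last $x/2$ time units with probability of order $\sqrt{x/t}$. The resulting variance is of order $x^{5/2}/\sqrt t$.

Preemption is not needed to improve on \eqref{bravo}. It is enough to serve a shortest job when departures are behind a timetable, and a longest job otherwise. For service times bounded away from zero, we prove that this rule attains the least asymptotic variance among non-preemptive disciplines. That value is strictly below the constant in \eqref{bravo} unless service is deterministic. When $\Prob(V_1\le y)$ is of order $y^\beta$, $c_a>0$ and fifth moments are finite, the rule attains the optimal order, which is sublinear. For M/M/1, the orders for FCFS, the best non-preemptive discipline and the best discipline are thus
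\[
t,\qquad t^{5/6}(\log t)^{4/3},\qquad t^{3/4}(\log t)^{5/4}.
\]

Several ingredients are classical. We use ladder variables and the arcsine law \cite{Feller}, the optimality of shortest remaining processing time (SRPT) \cite{Schrage}, and truncation for sums with few moments \cite{Nagaev}. The role of the largest possible service time under SRPT is known on the diffusion scale from \cite{GKP}. The idea that the composition of a queue can be changed quickly at fixed workload is standard in heavy traffic control \cite{HVM}.

Section~\ref{sec:busy} computes the overshoot caused by the ends of busy periods. Section~\ref{sec:pre} treats general disciplines and Section~\ref{sec:nonpre} treats non-preemptive ones.

\section{Busy Period}\label{sec:busy}

Put $X_n=T_n-n$, $Y_n=V_1+\dots+V_n-n$ and $S_n=Y_n-X_n$. The workload found by customer $n+1$ is $W_n=S_n-\min_{0\le k\le n}S_k$. The set $\R=\{n\ge0:W_n=0\}$ is a renewal set. Its gaps are distributed as $N=\inf\{n\ge1:S_n\le0\}$, the number of customers in a busy period. Let $\ell(n)=\max(\R\cap[0,n])$.

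Let $L(t)$ be the number of customers in the busy periods that have ended by time $t$. Then $L(t)\in\R$, and $L(t)\ge k$ whenever $k\in\R$ and $T_k\le t$. The processes $L$ and $W$ are the same for all disciplines, and $L(t)\le D(t)\le A(t)$.

We use the abbreviations
\[
r=r(t)=\sqrt{t\log t},\qquad M=\frac{\sqrt t}{\log t},\qquad n_0=\lceil t+t^{2/3}\rceil,\qquad \kappa=\frac{16}{15\pi}.
\]
The letters $c,C$ denote positive constants that do not depend on $t$, and $t$ is always taken large. The main result of this section is the following.

\begin{theorem}\label{thm:L}
Let $f_t(x)=\E(L(t)-t+x)_+^2$. If $x=x(t)$ satisfies $\liminf x/r>0$ and $x=o(t)$, then
\[
f_t(x)\sim\kappa\,x^{5/2}\,t^{-1/2}.
\]
\end{theorem}

We first collect some facts. Let $u_n=\Prob(n\in\R)$, $q_n=\Prob(N>n)$ and $\nu=\inf\{n:S_n>0\}$. Reversing the first $n$ steps gives $u_n=\Prob(\nu>n)$. For a centred walk with finite positive variance, $\Prob(\nu>n)\sim c_0n^{-1/2}$ with $c_0>0$ \cite[Thms.~XII.7.1a and XVIII.5.1]{Feller}. Also $\Prob(\ell(n)=k)=u_kq_{n-k}$, so $\sum_{k\le n}u_kq_{n-k}=1$. Karamata's Tauberian theorem then gives
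\begin{equation}\label{uq}
u_n\sim c_0n^{-1/2},\qquad q_n\sim(\pi c_0)^{-1}n^{-1/2}.
\end{equation}
The second relation is the one behind the busy period asymptotics of \cite{NP}.

Chernoff's bound and the inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$ give
\begin{equation}\label{Atail}
\Prob(A(t)>k)=\Prob(T_k\le t)\le\exp\Big(-\frac{(k-t)^2}{2k\,\E U_1^2}\Big),\qquad k\ge t.
\end{equation}
In particular $\E[A(t)^2;A(t)>n_0]\to0$.

For $j<n$ let
\[
\Omega(j,n)=1+\max_{j\le i\le n}\big(|X_i-X_j|+|Y_i-Y_j|\big).
\]
This variable is independent of $W_j$. If $U_1$ and $V_1$ have moments of order $p\ge2$, the inequalities of Doob and Marcinkiewicz--Zygmund give $\E\,\Omega(j,n)^p\le C(n-j)^{p/2}$. Moreover,
\begin{equation}\label{osc}
|A(s)-j-(s-T_j)|+|W(s)-W_j|\le5\,\Omega(j,n),\qquad T_j\le s<T_n.
\end{equation}
Indeed, let $T_i\le s<T_{i+1}$. The first term is at most $\Omega(j,n)$. Each of $|W_i-W_j|$ and $|W(s)-W_i|\le\max(U_{i+1},V_{i+1})$ is at most $2\Omega(j,n)$.

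\begin{lemma}\label{lem:rw}
For integers $1\le d\le n/2$ and all $z,w>0$,
\begin{gather}
\Prob(\ell(n)\ge n-d)\ge c\sqrt{d/n},\label{rw1}\\
\Prob\Big(\ell(n)\ge n-d,\ \max_{i\le\ell(n)}|X_i|>z\Big)\le C\sqrt{nd}\,/z^2,\label{rw2}\\
\Prob(W_n\le w)\le C(1+w)/\sqrt n.\label{rw3}
\end{gather}
\end{lemma}

\begin{proof}
The probability in \eqref{rw1} is $\sum_{j\le d}u_{n-j}q_j$, so \eqref{uq} applies.

For \eqref{rw2}, reverse the first $k$ pairs $(U_i,V_i)$ and apply Doob's inequality to the martingale $X_{i\wedge\nu}$. This gives
\[
\Prob\Big(k\in\R,\ \max_{i\le k}|X_i|>z\Big)\le\Prob\Big(\nu>k,\ \max_{i\le k}|X_i|>\frac z2\Big)\le\frac{4c_a^2\,\E(\nu\wedge k)}{z^2}\le\frac{C\sqrt k}{z^2}.
\]
Multiply by $q_{n-k}$ and sum over $n-d\le k\le n$.

For \eqref{rw3}, recall that $W_n$ has the law of $\max_{k\le n}S_k$. Let $\nu_1,\nu_2,\dots$ be the times between strict ascending ladder epochs, and let $J$ be the number of ladder steps needed to exceed $w$. The renewal function of the ladder heights grows at most linearly, so $\E J\le C(1+w)$. If $\max_{k\le n}S_k\le w$, then $\sum_{i\le J}(\nu_i\wedge n)\ge n$. By Markov's inequality and Wald's identity, this has probability at most $\E J\,\E(\nu\wedge n)/n$.
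\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:L}]
By \eqref{Atail} we can fix $K\ge2$ such that $n=\lceil t+Kx\rceil$ satisfies $\E[A(t)^2;A(t)>n]\to0$. Fix $\delta\in(0,1)$ and let
\[
F=\Big\{\ell(n)>t-x,\ \max_{i\le\ell(n)}|X_i|>\delta x\Big\}.
\]
Since $t/x^2\to0$, \eqref{rw2} gives $\Prob(F)=o(\sqrt{x/t})$.

Put $n_-=\lfloor t-\delta x\rfloor$ and $n_+=\lfloor t+\delta x\rfloor+1$. We claim that on $F^c\cap\{A(t)\le n\}$,
\begin{equation}\label{sandL}
(\ell(n_-)-t+x)_+\le(L(t)-t+x)_+\le(\ell(n_+)-t+x)_+.
\end{equation}
On this event $L(t)\le\ell(n)$, so all three terms vanish if $\ell(n)\le t-x$. Otherwise $|X_i|\le\delta x$ for all $i\le\ell(n)$. Then $T_{\ell(n_-)}\le t$, so $L(t)\ge\ell(n_-)$. If $L(t)\ge1$ then $T_{L(t)-1}\le t$, so $L(t)\le n_+$ and hence $L(t)\le\ell(n_+)$. This proves \eqref{sandL}.

The outer terms in \eqref{sandL} are always $O(x)$, and so is the middle one when $A(t)\le n$. The excluded events therefore contribute $o(x^{5/2}t^{-1/2})$ to each second moment. Finally, by \eqref{uq},
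\begin{align*}
\E(\ell(n_\pm)-t+x)_+^2&=\sum_{j}u_{n_\pm-j}\,q_j\,(n_\pm-j-t+x)_+^2\\
&\sim\frac{((1\pm\delta)x)^{5/2}}{\pi\sqrt t}\int_0^1\frac{(1-s)^2}{\sqrt s}\,ds.
\end{align*}
The integral equals $16/15$. Let $\delta\downarrow0$.
\end{proof}

\section{BRAVO with Preemption}\label{sec:pre}

Let $b\in[1,\infty]$ be the essential supremum of $V_1$. With $1/\infty=0$, put
\[
\gamma_h^2=\max\big\{c_a^2,\ (1-1/h)^2c_a^2+c_s^2/h^2\big\},\qquad\gamma=\gamma_b.
\]

\begin{theorem}\label{thm:main}
Assume \eqref{critical}.
\begin{enumerate}
\item[(i)] Some discipline has $\Var D(t)=o(t)$. Every discipline has
\begin{equation}\label{lower}
\liminf_{t\to\infty}\frac{\Var D(t)}{t^{3/4}(\log t)^{5/4}}\ge\kappa\Big(\frac{\gamma^2}{2}\Big)^{5/4}.
\end{equation}
\item[(ii)] If $\E U_1^{5/2}<\infty$, there is a discipline for which the ratio in \eqref{lower} converges to the right-hand side.
\item[(iii)] If $\Prob(U_1>u)\sim C_Uu^{-\alpha}$ with $C_U>0$ and $2<\alpha<5/2$, then every discipline has
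\[
\liminf_{t\to\infty}\frac{\Var D(t)}{t^{(7-\alpha)/(2\alpha+1)}}\ge\min_{y>0}\Big\{\kappa y^{5/2}+\frac{2C_U\,y^{2-\alpha}}{(\alpha-1)(\alpha-2)}\Big\},
\]
and there is a discipline for which the ratio converges to this minimum.
\end{enumerate}
\end{theorem}

Let $D^*$ be the departure process under SRPT. We use Schrage's theorem \cite{Schrage}: for any arrival and service times, no schedule, with or without idling, completes more jobs than SRPT by any given time. Put
\[
g_t(x)=\E(t-x-D^*(t))_+^2 .
\]
The function $f_t$ is nondecreasing and $g_t$ is nonincreasing. Since $L\le D\le D^*$, every discipline satisfies
\begin{equation}\label{fg}
\Var D(t)\ge f_t(x)+g_t(x),\qquad\text{where }x=t-\E D(t).
\end{equation}
The next lemma shows that these two constraints are essentially the only ones.

\begin{lemma}\label{lem:pace}
Suppose that $m(t)=t-x(t)$ is nondecreasing and Lipschitz with constant $2$. Then there is a discipline such that, for all $t\ge2$,
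\[
\sqrt{\Var D(t)}\le\sqrt{f_t(x(t))+g_{t-2}(x(t-2))}+4.
\]
\end{lemma}

\begin{proof}
Let $\varepsilon_i=\min(V_i/2,2^{-i})$, and call the first $V_i-\varepsilon_i$ units of service of customer $i$ its \emph{body}. A customer present is \emph{parked} once its body is complete. At time $s$, use the first rule that applies.
\begin{enumerate}
\item If $D(s)\le m(s)$ and someone is parked, serve the parked customer of lowest index.
\item If some customer present is not parked, serve the shortest remaining body.
\item Share the server among the parked customers in proportion to their remaining service times.
\end{enumerate}
Between successive arrivals, body completions and departures there is at most one change of rule. So this defines a discipline.

Under rule 3 no remaining service time reaches zero until they all do, which ends the busy period. A departure under rule 1 leaves $D\le m+1$. Hence
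\begin{equation}\label{up}
D(t)\le\max\{L(t),m(t)+1\}.
\end{equation}

In any bounded interval, rule 1 is used for a total time less than $1$. Let $P(s)$ be the number of bodies completed by time $s$. On a clock that stops while rule 1 is used, the bodies are served by SRPT. On that clock they arrive no later than the original jobs, and they are shorter. A copy of the original SRPT schedule, with idling inserted, is therefore feasible for them. Schrage's theorem gives $P(s)\ge D^*(s-1)$. It follows that
\begin{equation}\label{down}
D(t)\ge\min\{m(t-1),D^*(t-2)\},
\end{equation}
since otherwise $D(s)<\min\{m(s),P(s)\}$ throughout $[t-1,t]$, and rule 1 would be used for a full unit of time.

By \eqref{up} and \eqref{down},
\[
|D(t)-m(t)|\le4+\max\big\{(L(t)-m(t))_+,\ (m(t-2)-D^*(t-2))_+\big\}.
\]
Take $L^2$ norms.
\end{proof}

Below, we specify a timetable $m$ only for large $t$ and take it to be constant before that. It remains to estimate the lower tail of $D^*(t)$ from both sides.

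\begin{lemma}\label{lem:low}
If $\gamma>0$, then for every $y>0$,
\[
\Prob\big(D^*(t)\le t-yr+1\big)\ge t^{-y^2/(2\gamma^2)+o(1)}.
\]
\end{lemma}

\begin{proof}
We recall a standard bound. For fixed $v\ge0$, a sum of $n\sim t$ centred i.i.d.\ variables of variance $\sigma^2$ is at least $v\sigma r$ with probability at least $t^{-v^2/2+o(1)}$. This is clear if $v\sigma=0$. Otherwise, split the sum into $\lceil v^2K^{-2}\log t\rceil$ nearly equal blocks and require each to exceed its share. By the central limit theorem, each does so with probability $1-\Phi(K)+o(1)$, where $\Phi$ is the normal distribution function. Now let $K\to\infty$.

Choose $\theta\in\{0,1/b\}$ with $\gamma^2=(1-\theta)^2c_a^2+\theta^2c_s^2$. Under any discipline, $Q(t)\ge\theta W(t)$ and $W(t)\ge\sum_{i\le A(t)}V_i-t$. Hence
\[
D^*(t)\le\theta t+\sum_{i\le A(t)}(1-\theta V_i),
\]
and the summands are nonnegative. Put $v_1=y(1-\theta)c_a/\gamma^2$, $v_2=y\theta c_s/\gamma^2$ and $n=\lfloor t-v_1c_ar\rfloor+1$. If $X_n\ge v_1c_ar$ and $Y_n\ge v_2c_sr$, then $A(t)\le n$ and
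\[
D^*(t)\le\theta t+(1-\theta)n-\theta v_2c_sr\le t-yr+1.
\]
The two events are independent, and $v_1^2+v_2^2=y^2/\gamma^2$.
\end{proof}

\begin{lemma}\label{lem:high}
Let $H_t=\sum_{i\le n_0}U_i\one\{U_i>M\}$. For every $y>\gamma/\sqrt2$ there are random variables $R_t\ge0$ with $\E R_t^2=O(t^{3/4})$ and
\[
t-D^*(t)\le yr+H_t+R_t.
\]
\end{lemma}

\begin{proof}
By \eqref{Atail} we may work on $\{A(t)\le n_0\}$. Choose a finite $h\ge1$ with $\Prob(V_1\ge h)>0$ and $y>\gamma_h/\sqrt2$. For this take $h=1$ if $b=1$, and otherwise take $h<b$ close enough to $b$. Note that $\gamma_h>0$.

We compare SRPT with a preemptive priority discipline. Its classes, in order of priority, are $\{V_i<h\}$, $\{h\le V_i\le M\}$ and $\{V_i>M\}$, with FCFS inside each. Let $Q_1$ and $Q_3$ be the numbers of customers of the first and third classes present at $t$. Let $W'$ be the workload of the first two classes at $t$. At most one customer of the second class is partly served, so
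\begin{equation}\label{prio}
t-D^*(t)\le\big(t-A(t)+W'/h\big)+Q_1+Q_3+1.
\end{equation}

The variable $Q_3$ is bounded by a binomial variable with mean $n_0\Prob(V_1>M)=O(\log^2t)$. Write $n=A(t)$. If $Q_1>k$, then the current busy period of the first class began at some $T_j$ with $n-j>k$, and
\[
\sum_{j<i<n}\big(V_i\one\{V_i<h\}-U_i\big)>-h.
\]
These summands are bounded above and have negative mean. Chernoff's bound, summed over $j<n\le n_0$, bounds the probability by $Cn_0^2e^{-ck}$. Thus $Q_1+Q_3$ contributes $O(\log^4t)$ to the second moment.

Next let $V_i'=V_i\one\{V_i\le M\}$. Either $W'=0$, or $W'=\sum_{j<i\le n}V_i'-(t-T_j)$ for some $j<n$. Take $j=n$ in the first case. Since $t<T_n$ and $h\ge1$, in both cases
\[
t-n+W'/h\le\sum_{i\le j}(U_i-1)+\sum_{j<i\le n}\big((1-1/h)U_i+V_i'/h-1\big).
\]
Let $\bar U_i$ and $\bar V_i$ be the centred versions of $U_i\one\{U_i\le M\}$ and $V_i'$. The means that are subtracted are at most $1$. So the right-hand side is at most $H_t+G^*$, where $G^*=\max_{0\le j\le k\le n_0}G(j,k)$ and
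\[
G(j,k)=\sum_{i\le j}\bar U_i+\sum_{j<i\le k}\big((1-1/h)\bar U_i+\bar V_i/h\big).
\]

Each $G(j,k)$ is a sum of independent centred terms bounded by $M$, with total variance at most $(\gamma_h^2+o(1))t$. Since $Mr=o(t)$, Bernstein's inequality gives $\Prob(G(j,k)>vr)\le t^{-v^2/(2\gamma_h^2)+o(1)}$ for fixed $v>0$, uniformly in $j$ and $k$.

Round $j$ and $k$ down to multiples of $d=\lceil t/\log t\rceil$. There are $O(\log^2t)$ rounded pairs. Rounding changes $G(j,k)$ by at most four sums of $\bar U_i$ or $\bar V_i$, each over at most $d$ consecutive indices. For fixed $\epsilon>0$, Bernstein's inequality shows that such a sum exceeds $\epsilon r$ in absolute value with probability at most $2\exp(-c\log^{3/2}t)$. There are $O(t^2)$ such sums. Therefore
\[
\Prob(G^*>vr)\le t^{-v^2/(2\gamma_h^2)+o(1)}\qquad\text{for every }v>0.
\]
Since $y^2/(2\gamma_h^2)>1/4$, for a large fixed $v$ we get
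\[
\E(G^*-yr)_+^2\le v^2r^2\,\Prob(G^*>yr)+(n_0M)^2\,\Prob(G^*>vr)=O(t^{3/4}).
\]
Together with \eqref{prio}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\Psi(t)=t^{3/4}(\log t)^{5/4}=r^{5/2}t^{-1/2}$.

(i) For \eqref{lower} we may assume $\gamma>0$. Fix $0<y<y'<\gamma/\sqrt2$ and use \eqref{fg}. If $x\ge yr$, then $f_t(x)\ge(\kappa y^{5/2}+o(1))\Psi(t)$ by Theorem~\ref{thm:L}. If $x<yr$, then Lemma~\ref{lem:low} gives
\[
g_t(x)\ge\big((y'-y)r-1\big)^2\,t^{-y'^2/(2\gamma^2)+o(1)}.
\]
This is of larger order than $\Psi(t)$, because $y'^2/(2\gamma^2)<1/4$. Let $y\uparrow\gamma/\sqrt2$.

For the first assertion take $x(t)=t^{11/20}$. Theorem~\ref{thm:L} gives $f_t(x)=O(t^{7/8})$. We have $\E H_t=O(t/M)=o(x)$ and $\Var H_t\le n_0\E[U_1^2;U_1>M]=o(t)$. Lemma~\ref{lem:high} gives $g_t(x)\le2\Var H_t+2\E R_t^2=o(t)$. Apply Lemma~\ref{lem:pace}.

(ii) Now
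\[
\E H_t^2\le n_0\E[U_1^2;U_1>M]+\big(n_0\E[U_1;U_1>M]\big)^2=O(tM^{-1/2}+t^2M^{-3}),
\]
which is $o(\Psi(t))$. By Lemma~\ref{lem:high}, $g_t(yr)=o(\Psi(t))$ for every $y>\gamma/\sqrt2$. Let a smooth function $y(t)$ decrease to $\gamma/\sqrt2$ so slowly that $|y'(t)|\le1/t$ and still $g_t(y(t)r(t))=o(\Psi(t))$. Put $x(t)=y(t)r(t)$, so that $x'(t)\to0$. By Theorem~\ref{thm:L} and the monotonicity of $f_t$, we have $\limsup f_t(x(t))/\Psi(t)\le\kappa(\gamma^2/2)^{5/4}$. Apply Lemma~\ref{lem:pace} and \eqref{lower}.

(iii) Put $\rho=t^{3/(2\alpha+1)}$ and $\chi=(7-\alpha)/(2\alpha+1)$. Then $r=o(\rho)$, $\rho=o(t)$, $\chi>3/4$ and $\rho^{5/2}t^{-1/2}=t\rho^{2-\alpha}=t^\chi$. Fix $y>0$. Theorem~\ref{thm:L} gives $f_t(y\rho)\sim\kappa y^{5/2}t^\chi$. We claim that
\begin{equation}\label{gheavy}
g_t(y\rho)\sim t\,\E(U_1-y\rho)_+^2\sim\frac{2C_U\,y^{2-\alpha}}{(\alpha-1)(\alpha-2)}\,t^\chi.
\end{equation}

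For the upper bound, distinguish whether one or several terms of $H_t$ are nonzero. For $z>0$ this gives
\[
\E(H_t-z)_+^2\le n_0\E(U_1-z)_+^2+n_0^2\Big(\E[U_1^2;U_1>M]\,\Prob(U_1>M)+\E[U_1;U_1>M]^2\Big).
\]
The last term is $O(t^2M^{2-2\alpha})=t^{3-\alpha+o(1)}$. It is $o(t^\chi)$, since $\chi-(3-\alpha)=2(\alpha-1)(\alpha-2)/(2\alpha+1)>0$. Use this with $z\sim y\rho$ in Lemma~\ref{lem:high}.

For the lower bound, fix $v,\epsilon>0$ and let $n=\lfloor t-v\rho\rfloor$. Suppose that exactly one of $U_1,\dots,U_n$ exceeds $(v+\epsilon)\rho$, and that the centred sum of the others is at least $-\epsilon\rho/2$. Then $T_n>t$, so $D^*(t)\le A(t)\le t-v\rho$. Since $\sqrt t=o(\rho)$, this event has probability $(1+o(1))\,t\,\Prob(U_1>(v+\epsilon)\rho)$. Let $\epsilon\downarrow0$ and apply Fatou's lemma to
\[
g_t(y\rho)=\rho^2\int_y^\infty2(v-y)\,\Prob(D^*(t)\le t-v\rho)\,dv.
\]
This proves \eqref{gheavy}.

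Lemma~\ref{lem:pace} with $x=y\rho$, for the minimising $y$, gives the asserted upper bound. For the lower bound, pass to a subsequence along which $(t-\E D(t))/\rho$ converges in $[-\infty,\infty]$, and use \eqref{fg} with the monotonicity of $f_t$ and $g_t$. A limit in $(0,\infty)$ gives at least the stated minimum. Any other limit forces $\Var D(t)/t^\chi\to\infty$.
\end{proof}

For the M/G/1 queue with unbounded service times, $\gamma=1$. The optimal constant is then $2^{-5/4}\kappa\approx0.143$, whatever the service distribution. For GI/M/1 we have $\gamma=c_a$. Part (iii) shows that no moment of order below $5/2$ suffices in (ii). The only case with $\gamma=0$ is that of deterministic arrivals and unbounded service times. There the theorem gives $o(t^{3/4}(\log t)^{5/4})$, and we do not determine the exact order.

\section{BRAVO without Preemption}\label{sec:nonpre}

Let $m$ be a continuous nondecreasing timetable. We say that the server is \emph{behind} at time $s$ if $D(s)<m(s)$, and \emph{ahead} otherwise. The \emph{switching discipline} is non-preemptive. Whenever a service starts, it selects a shortest job if the server is behind, and a longest job if it is ahead.

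Let $a$ be the essential infimum of $V_1$. For independent standard Brownian motions $B_1$ and $B_2$, put $\xi=c_aB_1+c_sB_2$, $\hat A=c_aB_1(1)$ and $\hat W=\xi(1)-\min_{s\le1}\xi(s)$.

\begin{theorem}\label{thm:a}
Assume \eqref{critical} and $a>0$. Let
\[
v_*=\min_{z\in\mathbb R}\ \E\,\dist\big(z,[\hat A-\hat W/a,\ \hat A-\hat W/b]\big)^2 .
\]
Every non-preemptive discipline has $\liminf\Var D(t)/t\ge v_*$. If $z$ attains the minimum, the switching discipline with $m(t)=t+z\sqrt t$ has $\Var D(t)/t\to v_*$. Moreover, $v_*>0$ if $c_a>0$, and $v_*<(1-2/\pi)(c_a^2+c_s^2)$ if $c_s>0$.
\end{theorem}

\begin{theorem}\label{thm:beta}
Assume \eqref{critical}, $c_a>0$ and $\E U_1^5+\E V_1^5<\infty$. Suppose that $c_1y^\beta\le\Prob(V_1\le y)\le c_2y^\beta$ for $0<y\le1$, where $\beta,c_1,c_2>0$. Let
\[
\psi(t)=t^{1-1/(2\beta+4)}(\log t)^{(3\beta+5)/(2\beta+4)}.
\]
There is $c>0$ such that every non-preemptive discipline has $\Var D(t)\ge c\,\psi(t)$ for all large $t$. For large fixed $K$, the switching discipline with $m(t)=t-Kr(t)$ has $\Var D(t)=O(\psi(t))$.
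\end{theorem}

Both proofs rest on the following pathwise estimate.

\begin{lemma}\label{lem:path}
Consider a non-preemptive discipline, times $\tau\le t$, and $\delta>0$. Let $W^*=\sup_{[\tau,t]}W$ and $\omega=W^*-\inf_{[\tau,t]}W$.
\begin{enumerate}
\item[(i)] Suppose that every service starting in $(\tau,t]$ goes to a longest job and has length at least $\delta$. Then
\[
Q(\tau)-Q(t)\le2+\omega/\delta+\log_+(W^*/\delta).
\]
If one of these services has length at most $y$, then $Q(t)\ge(W(t)-\omega)/y-1$.
\item[(ii)] Suppose that every service starting in $(\tau,t]$ goes to a shortest job, and that $\delta\le V_i\le V^*$ for all $i\le A(t)$. Then
\[
Q(t)-Q(\tau)\le1+(\omega+V^*)/\delta.
\]
If one of these services is longer than $y>0$, then $Q(t)\le1+W(t)/y+(\omega+V^*)/\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F_y(s)$ be the total length of the jobs of length at most $y$ that are waiting at time $s$. The job in service is excluded. The number of waiting jobs is $\int_0^\infty F_y(s)y^{-2}\,dy$.

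(i) If no job of length at most $y$ starts in $(\tau,t]$, then $F_y(t)\ge F_y(\tau)$. This covers all $y<\delta$. Otherwise let $s$ be the last such start. Every job present at $s$ has length at most $y$, so
\[
F_y(t)\ge F_y(s)\ge W(s)-\min(y,W^*).
\]
Since $Q(t)\ge F_y(t)/y$, this gives the second claim. It also gives $F_y(\tau)-F_y(t)\le\omega+\min(y,W^*)$. Integrate against $y^{-2}$ over $y\ge\delta$ to get the first claim.

(ii) We have $W-V^*\le F_\infty\le W$. If no job longer than $y$ starts in $(\tau,t]$, then $F_\infty-F_y$ does not decrease, so $F_y(t)-F_y(\tau)\le\omega+V^*$. Otherwise $F_y(s)=0$ at the last such start $s$. The same argument on $(s,t]$ then gives $F_y(t)\le\omega+V^*$, which implies the second claim. Integration over $y\ge\delta$ gives the first.
\end{proof}

We will use the lemma from the \emph{last switch} $\tau$ before $t$. If the server is ahead at $t$, this is the supremum of the earlier times at which it was behind. Then $D(\tau)\le m(\tau)+1$, because $D$ has unit jumps. If the server is behind at $t$, it is the supremum of the earlier times at which it was ahead, and $D(\tau)\ge m(\tau)$. In both cases,
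\begin{equation}\label{switch}
(D-m)(t)=(D-m)(\tau)+(A-m)(t)-(A-m)(\tau)+Q(\tau)-Q(t).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:a}]
By Donsker's theorem and continuity of reflection, $t^{-1/2}(A(t)-t,W(t))$ converges in law to $(\hat A,\hat W)$; see \cite{IW}. Without preemption, $W/b\le Q\le W/a+1$. Hence $D(t)$ is within distance $1$ of the interval
\[
I_t=[A(t)-W(t)/a,\ A(t)-W(t)/b].
\]
Pass to a subsequence along which $(\E D(t)-t)/\sqrt t$ converges in $[-\infty,\infty]$. Fatou's lemma then gives the lower bound.

For the switching discipline we show that
\begin{equation}\label{track}
|D(t)-m(t)|\le\dist(m(t),I_t)+o_P(\sqrt t),
\end{equation}
where $o_P$ refers to convergence in probability. Consider the window $[t-t^{2/3},t]$. By \eqref{osc}, the oscillations of $W$ and $A-m$ over it are $o_P(\sqrt t)$. So is $V^*=\max_{i\le A(t)}V_i$. If the server is both ahead and behind during the window, then \eqref{switch} and Lemma~\ref{lem:path} with $\delta=a$ give $|D(t)-m(t)|=o_P(\sqrt t)$.

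Suppose that it is ahead throughout, and fix $y>a$. The number of jobs of length at most $y$ that arrive in the window is of order $t^{2/3}$, whereas $Q(t)/\sqrt t$ is tight. So, outside an event of vanishing probability, one of them starts service. Lemma~\ref{lem:path}(i) gives
\[
m(t)\le D(t)\le A(t)-W(t)/y+o_P(\sqrt t).
\]
If the server is behind throughout, fix $0<y<b$. The same argument with Lemma~\ref{lem:path}(ii) gives
\[
m(t)>D(t)\ge A(t)-W(t)/y-o_P(\sqrt t).
\]
Letting $y\downarrow a$ and $y\uparrow b$, respectively, proves \eqref{track}.

On $\{A(t)\le n_0\}$, \eqref{osc} gives $|D(t)-m(t)|\le C(\Omega(0,n_0)+\sqrt t)$. The variables $\Omega(0,n)^2/n$ are uniformly integrable. To see this, split each increment into a centred bounded part and a centred part of small variance, and apply Doob's inequality in $L^4$ and $L^2$ respectively. With \eqref{Atail} and \eqref{track}, we obtain $\limsup\E(D(t)-m(t))^2/t\le v_*$.

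If $c_a>0$, then $\Prob(\hat A<z)>0$ for every $z$, so $v_*>0$. If $c_s>0$, then $a<1<b$, so $\hat A-\hat W$ is almost surely interior to the limiting interval. Its variance is $(1-2/\pi)(c_a^2+c_s^2)$, as computed in \cite{AMNW}. Taking $z=\E(\hat A-\hat W)$ gives the strict inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:beta}]
In each half of the proof, $x$ is a constant multiple of $r$ and $w_0=x^{(1+\beta)/(2+\beta)}$. Then $x^2w_0/\sqrt t$ is a constant multiple of $\psi(t)$.

\emph{Lower bound.} Let $x=yr$, where $y>0$ satisfies $2y^2/\gamma^2<1/(2\beta+4)$. If $\E D(t)\ge t-x$, then Lemma~\ref{lem:low} gives $\Var D(t)\ge(x-1)^2t^{-2y^2/\gamma^2+o(1)}$, which exceeds $\psi(t)$. In the remaining case it suffices to prove
\begin{equation}\label{goal}
\Prob\big(D(t)\ge t-x/2\big)\ge c\,w_0/\sqrt t.
\end{equation}

Let $d=\lceil\eta w_0^2\rceil$ for a small constant $\eta$. Then $x=o(d)$ and $d=o(t)$. Let $n=\lfloor t\rfloor-d$, and let $k$ be the first point of $\R$ with $k\ge n-d$. This is a stopping time. By \eqref{rw1} and \eqref{rw2}, the event $\{k\le n,\ |X_k|\le x/8\}$ has probability at least $c\sqrt{d/t}$.

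Put $\delta=d^{-1/(2\beta+2)}$. Independently of that event, and with probability at least $1/2$, we have $\Omega(k,k+3d)\le C\sqrt d$ and at most $Cd\delta^\beta$ of $V_{k+1},\dots,V_{k+3d}$ are at most $\delta$. Here $C$ does not depend on $\eta$.

When both events occur, $T_k\le t<T_{k+3d}$. Since $W_k=0$, \eqref{osc} gives $A(t)\ge t-x/4$ and $W(t)\le5C\sqrt d$. The first $k$ customers have left, and at most one job is partly served. Therefore
\[
Q(t)\le1+Cd\delta^\beta+5C\sqrt d/\delta\le1+6C\,d^{(\beta+2)/(2\beta+2)}\le x/4,
\]
if $\eta$ is small. This proves \eqref{goal}.

\emph{Upper bound.} Let $x=Kr(t)$ and $\G=\{\Omega(0,\lceil2t\rceil)\le x/500\}$. Truncate the increments at $M$ and apply Bernstein's inequality. For large $K$ this gives $\Prob(\G^c)\le CtM^{-5}+t^{-2}=t^{-3/2+o(1)}$. With \eqref{Atail}, the event $\G^c$ contributes at most $t^{1/2+o(1)}$ to $\E(D(t)-m(t))^2$. On $\G$, \eqref{osc} gives
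\begin{equation}\label{good}
W(s)\le x/100,\qquad x/2\le A(s)-m(s)\le2x,\qquad t/2\le s\le t.
\end{equation}

We first bound the lag $(m(t)-D(t))_+$ on $\G$. Let $V^*=\max_{i\le\lceil2t\rceil}V_i$, which is at most $x$ on $\G$. If the server is behind at $s\in[t/2,t]$, then $Q(s)>x/2$. By \eqref{good}, a service starting then has length at most $1/50$. So if the server is behind throughout $(\tau,t]$, with $\tau\ge t/2$, then
\[
D(t)-D(\tau)\ge50(t-\tau-V^*)_+-1.
\]
For $\tau=t/2$ this contradicts $D(t)<m(t)\le t$. We may therefore take $\tau$ to be the last switch. Since $m(t)-m(\tau)\le t-\tau$, the lag is at most $V^*+1$. Its second moment is $O(t^{2/5})$.

It remains to bound the lead $Z=(D(t)-m(t))_+$, which is at most $2x$ on $\G$. For each $w\in\{w_0,2w_0,4w_0,\dots\}$ with $w\le x$, put
\[
\delta=\frac{w}{8x},\qquad\Delta=\Big\lceil\frac{8x}{c_1\delta^\beta}\Big\rceil,\qquad n_w=\lfloor t\rfloor-2\Delta,\qquad\Omega_w=\Omega(n_w,n_w+3\Delta)+\sqrt\Delta.
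\]
Then, uniformly in $w$,
\begin{equation}\label{Delta}
8x\le\Delta\le Cw^2(w_0/w)^{2+\beta}\le Cw_0^2=o(t).
\end{equation}
On $\G$, the window $[t-\Delta,t]$ lies in $[T_{n_w},T_{n_w+3\Delta})$. By \eqref{osc}, $W(s)$ and $A(s)-s$ oscillate by at most $10\Omega_w$ on it, and $W_{n_w}\le W(t)+5\Omega_w$.

On $\G$, all customers with indices in $(t-\Delta+x,t-x]$ arrive in the window. The number of these with service time at most $\delta$ is binomial with mean at least $4x$. It exceeds $2x$ except with probability at most $e^{-x/2}$. We remove these $O(\log t)$ exceptional events from $\G$, at negligible cost.

We claim that
\begin{equation}\label{lead}
Z\le Cx\,\Omega_w/w\qquad\text{on }\G\cap\{W(t)\ge w\}.
\end{equation}
This is clear if $Z=0$ or $\Omega_w\ge w/20$. Otherwise $W\ge w/2$ on the window. Whenever the server is ahead in the window, $Q\le2x$ by \eqref{good}, so a service starting then has length at least $w/(4x)>\delta$. If the server were ahead throughout, more than $2x$ short jobs would still be present at $t$, contradicting $Q(t)\le2x$. So the last switch $\tau$ lies in the window. By \eqref{switch} and Lemma~\ref{lem:path}(i),
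\[
Z\le3+10\Omega_w+K\big(r(t)-r(\tau)\big)+10\Omega_w/\delta+\log(x/\delta).
\]
Here $\log(x/\delta)\le\sqrt\Delta$. Also $K(r(t)-r(\tau))\le C\Delta x/t\le Cx\sqrt\Delta/w$, because $w\sqrt\Delta\le Cxw_0=o(t)$. This proves \eqref{lead}.

The variables $W_{n_w}$ and $\Omega_w$ are independent. Hence \eqref{lead}, \eqref{rw3} and \eqref{Delta} give
\begin{align*}
\E[Z^2;\ \G,\ w\le W(t)<2w]&\le\frac{Cx^2}{w^2}\,\E\big[\Omega_w^2;\ W_{n_w}\le2w+5\Omega_w\big]\\
&\le\frac{Cx^2}{w^2}\cdot\frac{w\Delta+\Delta^{3/2}}{\sqrt t}\le\frac{Cx^2w_0}{\sqrt t}\Big(\frac{w_0}{w}\Big)^{1+\beta}.
\end{align*}
Similarly,
\[
\E[Z^2;\ \G,\ W(t)<w_0]\le4x^2\,\Prob\big(W_{n_{w_0}}\le w_0+5\Omega_{w_0}\big)\le Cx^2w_0/\sqrt t.
\]
Summing over $w$ gives $\E[Z^2;\G]=O(\psi(t))$. Therefore $\Var D(t)\le\E(D(t)-m(t))^2=O(\psi(t))$.
\end{proof}

For GI/M/1 with $c_a>0$ and $\E U_1^5<\infty$, Theorem~\ref{thm:beta} applies with $\beta=1$ and gives the order $t^{5/6}(\log t)^{4/3}$. Erlang service with $k$ phases has $\beta=k$. The cost in congestion is small. Since $Q=(A-m)+(m-D)$, the switching discipline of Theorem~\ref{thm:beta} has $\E Q(t)=O(\sqrt{t\log t})$, compared with order $\sqrt t$ under FCFS.

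\end{document}
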